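# Directions Left Unexplored: The Price of Sketching in Deterministic Online RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketch-based online RLHF keeps $l$ directions of a $d\times d$ curvature matrix and pays for the rest through a spectral error $\Delta_l$ in its regret. We determine how much of this payment is necessary for deterministic policies. With $N$ responses per prompt, adaptive prompts, $\Delta_l\ge l$ and $l\lesssim d/\log(dT)$, the minimax regret over $T$ rounds of policies of size $\widetilde O(ld)$ is

$$\widetilde\Theta\Big(\sqrt{\min\{N,l\}\,T\,\Delta_l}\Big).$$

The upper bound comes from a one-pass algorithm that replaces confidence sets by a sketch of under-explored directions. The lower bound restricts only the size of the deployed policy. It allows unlimited training memory, rankings of any length, and noiseless feedback. In particular, a small constant times $d^2$ bits forces regret $\Omega(T)$, whereas $O(d^2\log(dT))$ bits give $\widetilde O(d\sqrt T)$. We also show that small randomized policies cannot have logarithmic regret when prompts may depend on the deployed policy, even under a constant reward gap.

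## 1 Introduction

An online RLHF system must serve good responses while collecting comparisons that improve its reward model. For a linear reward head in dimension $d$, the standard solution is optimism: a curvature matrix defines a confidence ellipsoid, and the ellipsoid determines what is displayed. This gives regret $\widetilde O(d\sqrt T)$ in one pass (Li et al., 2025), using a policy with order $d^2$ parameters.

GeoSRM (Anonymous, 2027) replaces the matrix by a Frequent Directions (FD) sketch of size $l$. It follows work on linear bandits with numerical rewards (Kuzborskij et al., 2019; Chen et al., 2020). The optimistic algorithms in these papers are all deterministic, and their guarantees degrade with the spectral error.

| Result | Regret, up to logarithms, when the spectral error is at most $\Delta$ and $\Delta\ge l$ |
|---|---|
| Kuzborskij et al. (2019) | $d\Delta^{3/2}\sqrt T$ |
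| Chen et al. (2020) | $\sqrt{l(d+\Delta)T}$ |
| GeoSRM | $d\Delta\sqrt T$ |
| **Theorems 1 and 2 (upper and lower bound)** | $\sqrt{\min\{N,l\}\Delta T}$ |

**Motivation.** If a constant fraction of the spectral mass lies outside the sketch, then $\Delta_l$ has order $T/l$ and all three earlier bounds are vacuous. This case is relevant in practice: in the measurements of Anonymous (2027), between 28% and 48% of the mass lies outside the top 256 directions. Wen et al. (2026) identified the problem for particular algorithms and addressed it by letting the sketch grow. These results do not say whether FD, optimism, or the analysis is responsible.

*What is the smallest regret attainable with $\widetilde O(ld)$ bits, whatever those bits encode?*

**Contributions.** We answer this question for deterministic policies, up to logarithmic factors.

- **An optimal sketched algorithm.** Our algorithm has regret $\widetilde O(\sqrt{\min\{N,l\}T(l+\Delta_l)})$ without knowing $\Delta_l$. Its average regret is $\widetilde O(\sqrt{N/l})$ on every stream once $T\ge l^2$.
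- **A matching lower bound for every data structure.** No other sketch, replay buffer, or distilled network improves this rate for $\Delta_l\ge l$. To our knowledge, this is the first linear-regret lower bound for arbitrary deterministic policies of subquadratic size.
- **Limits of randomization.** Small confidence sets force linear regret on optimistic learners even with i.i.d. prompts and randomized sketches. Small randomized policies incur regret proportional to $\sqrt T$ on constant-gap instances, where full-matrix optimism has polylogarithmic regret.

## 2 Preliminaries and Problem Setup

### 2.1 Online RLHF

Let $d,N\ge2$. A context $x$ is any list of features $\phi(x,a)\in\mathbb R^d$, $a\in[N]$, of norm at most one. Rewards are $r(x,a)=\phi(x,a)^\top\theta^\star$, where $\theta^\star$ lies in the unit ball $\Theta$. Unmarked norms are Euclidean or operator norms, and $c,C$ denote positive universal constants.

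**General Pipeline.** Round $t$ has three steps.

1. The learner deploys a *policy* $\pi_t$, which maps contexts to nonempty sets of at most $K$ responses.
2. The environment chooses $x_t$, knowing $\pi_t$ and the history.
3. The set $S_t=\pi_t(x_t)$ is displayed, and the learner observes $x_t$ and the feedback.

For a deterministic learner, the history determines $\pi_t$, so this is the usual adaptive-context model. We measure

$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(\max_a r(x_t,a)-\frac1{|S_t|}\sum_{a\in S_t}r(x_t,a)\Big).$$

For $K=2$, this is the deployment regret of GeoSRM, with a singleton representing a repeated response.

**Feedback.** Our algorithm displays $\{a_t,a_t'\}$ and observes a Bradley–Terry label $y_t\in\{0,1\}$. Its conditional mean is $\mu(r(x_t,a_t')-r(x_t,a_t))$, where $\mu$ is the sigmoid. Our lower bounds allow any feedback whose conditional law depends on $\theta^\star$ only through the displayed rewards. This includes Plackett–Luce rankings and the exact rewards.

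**Definition 1.** A learner is an *$M$-bit learner* if its policies belong to a family $\Pi$ with $|\Pi|\le2^M$, fixed before the interaction.

Such a learner may use its entire history, unlimited computation, and randomness to select $\pi_t\in\Pi$. A deterministic streaming algorithm with a clock and $M_0$ bits of state is an $(M_0+\lceil\log_2T\rceil)$-bit learner.

### 2.2 Matrix Sketching

For $A\succeq0$, let $\rho$ be its $s$-th largest eigenvalue, or zero if $s$ exceeds the dimension. Define $\mathsf{FD}_s(A)=(A-\rho I)_+$ and call $\rho$ the *shrinkage*. The output has rank less than $s$ (Liberty, 2013; Ghashami et al., 2016).

The *spectral error* of the context sequence is

$$\Delta_l=\min_{0\le k<l}\ \min_P\ \frac1{l-k}\sum_{t=1}^T\max_{a,a'}\big\|(I-P)(\phi(x_t,a)-\phi(x_t,a'))\big\|^2, \tag{1}$$

where $P$ ranges over orthogonal projections of rank $k$. Always $\Delta_l\le4T/l$.

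Earlier papers evaluate this tail on the vectors their algorithm plays. We use the offered responses, so that $\Delta_l\le\Delta$ defines the same class of streams for every learner. In the pairwise setting, GeoSRM's spectral error is at most $\Delta_l/4$, and it can be much smaller on individual streams.

## 3 Algorithms

### 3.1 Sketching the Exploration Deficit

Optimism stops exploring a direction only when the sketch records it as explored, so a discarded direction must be explored again. We instead compare the learner with a randomized reference strategy and track the directions in which the learner has fallen behind. Only large deficits matter, and FD retains these.

Fix $1\le l\le d+1$ and put $N_l=\min\{N,l\}$. The algorithm runs in epochs. An epoch with budget $\lambda$ uses

$$\alpha=\sqrt{N_lT/\lambda},\qquad \nu=\lambda/T.$$

Given an estimate $\bar\theta_t\in\Theta$, let $a_t$ maximize $\phi(x_t,a)^\top\bar\theta_t$, with ties broken by index. Define

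$$z_{t,a}=\phi(x_t,a)-\phi(x_t,a_t),\qquad \gamma_{t,a}=-z_{t,a}^\top\bar\theta_t,\qquad u_{t,a}=\tfrac16(z_{t,a},\gamma_{t,a})\in\mathbb R^{d+1}.$$

Then $0\le\gamma_{t,a}\le2$ and $\|u_{t,a}\|^2\le1/4$. The extra coordinate expresses all prediction errors through the fixed vector $\vartheta=6(\theta^\star,1)$:

$$u_{t,a}^\top\vartheta=z_{t,a}^\top(\theta^\star-\bar\theta_t),\qquad \|\vartheta\|^2\le72. \tag{2}$$

**Reference Design.** We use a distribution $p_t$ on responses, its matrix $\Sigma_t=\sum_ap_{t,a}u_{t,a}u_{t,a}^\top$, and a number $m_t$ satisfying

$$\alpha\sum_ap_{t,a}\gamma_{t,a}\le m_t,\qquad \|u_{t,a}\|^2_{(\Sigma_t+\nu I)^{-1}}\le m_t+\alpha\gamma_{t,a}\quad\text{for all }a. \tag{3}$$

If $N\le l$, take $m_t=N$ and $p_{t,a}=1/(N+\alpha\gamma_{t,a})$ for $a\ne a_t$, with the remaining mass on $a_t$. This is inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020). It satisfies (3) because $\Sigma_t\succeq p_{t,a}u_{t,a}u_{t,a}^\top$.

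If $N>l$, use a regularized form of the log-determinant design of Foster et al. (2020). Maximize

$$\log\det\Big(\sum_ap_au_{t,a}u_{t,a}^\top+\nu I\Big)-\alpha\sum_ap_a\gamma_{t,a}$$

over the simplex until each partial derivative exceeds their $p$-average by at most one. With $m_t=1+\operatorname{Tr}(\Sigma_t(\Sigma_t+\nu I)^{-1})$, this condition reads

$$\|u_{t,a}\|^2_{(\Sigma_t+\nu I)^{-1}}-\alpha\gamma_{t,a}\le m_t-\alpha\sum_bp_{t,b}\gamma_{t,b}.$$

It implies the second part of (3), and the choice $a=a_t$ gives the first.

**Data Collection.** The algorithm never samples from $p_t$. It keeps a sketch $F_t$ of the reference matrices and a sketch $G_t$ of the comparisons actually made. Let $R^G_t$ be the total shrinkage of the latter before round $t$, and set

$$Q_t=\tfrac14F_t-G_t-R_t^GI,\qquad W_t=\frac{\exp(Q_t)}{d+1}.$$

For a rounded version $\bar W_t$ of $W_t$, the second response is

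$$a_t'=\arg\max_a\big\{u_{t,a}^\top\bar W_tu_{t,a}-\alpha\gamma_{t,a}\big\}. \tag{4}$$

We write $z_t,\gamma_t,u_t$ for the quantities associated with $a_t'$.

### 3.2 Sketched Deficit Exploration

**Sketched Estimator.** As in Luo et al. (2016) and GeoSRM, we sketch past curvature and keep the current comparison exactly. With a third sketch $V_t$, put $H_t=\lambda I+V_t$ and $\widetilde H_t=H_t+z_tz_t^\top$. The update is

$$\hat\theta_{t+1}=\arg\min_{\theta\in\Theta}\Big\|\theta-\hat\theta_t+20\big(\mu(z_t^\top\hat\theta_t)-y_t\big)\widetilde H_t^{-1}z_t\Big\|_{\widetilde H_t}. \tag{5}$$

> **Algorithm 1: Sketched Deficit Exploration**
>
> **Input:** $l$, $T$, and $\delta\in(0,1]$. Set $\lambda=\lambda_0:=l\log(2T)+\log(d/\delta)$.
>
> Begin each epoch with the estimator, sketches, and shrinkage totals at zero. In each round:
>
> 1. Round $\hat\theta_t,W_t$ to $\bar\theta_t\in\Theta$ and $\bar W_t$, with $\|\bar\theta_t-\hat\theta_t\|\le1/T$ and $\|\bar W_t-W_t\|\le1$.
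> 2. Deploy the policy that displays $\{a_t,a_t'\}$, and observe $x_t,y_t$.
> 3. Compute $\Sigma_t,m_t$ and apply (5).
> 4. Set $V_{t+1}=\mathsf{FD}_l(V_t+z_tz_t^\top)$, $F_{t+1}=\mathsf{FD}_{l+1}(F_t+\Sigma_t)$, and $G_{t+1}=\mathsf{FD}_{l+1}(G_t+u_tu_t^\top)$.
> 5. *Budget test.* Check that each sketch has total shrinkage at most $\lambda$, and that the $m_s$ in this epoch sum to at most $3N_lT$. If the test fails, double $\lambda$ and begin a new epoch.

**Complexity.** The learner stores $O(ld)$ real numbers, and evaluating its policy takes $O(Nld)$ operations. An update takes $O((l+N)^2d)$ operations, plus eigenvalue and convex problems of dimension $O(l+N)$. We analyze training in real arithmetic and count the deployed policy in bits.

**Theoretical Guarantee.** The next lemma says that rule (4) collects almost as much information as the reference design, at comparable cost. Rounds are numbered from the start of the epoch.

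**Lemma 1 (Deterministic coverage).** *If the budget test passes after round $\tau$, then*

$$2\operatorname{Tr}W_{\tau+1}+\alpha\sum_{t\le\tau}\gamma_t\le6N_lT,\qquad \sum_{t\le\tau}\Sigma_t\preceq4\sum_{t\le\tau}u_tu_t^\top+17\lambda I.$$

**Theorem 1 (Regret upper bound).** *Algorithm 1 is a deterministic $O(ld\log(dT))$-bit learner. Against every environment, with probability at least $1-\delta$,*

$$\mathrm{Regret}_T\le C\sqrt{\min\{N,l\}\,T\,\big(\Delta_l+l\log(2T)+\log(d/\delta)\big)}.$$

**Remark 1.** The bound depends on $d$ only logarithmically. Since $\Delta_l\le4T/l$, a sketch of size $O(N/\varepsilon^2)$ gives average regret $\varepsilon$ over long horizons, with no spectral assumption.

## 4 Lower Bounds

All our lower bounds follow from one geometric statement. Let $D=d-1$ and $\mathbb H=\{\pm D^{-1/2}\}^D$. Below, $f(v)$ should be read as the set of responses displayed from the list $v$.

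**Lemma 2 (Blind spots).** *Let $n\ge1$ and $nd\le M\le cd^2$. Let $\mathcal F$ be a family of at most $2^M$ maps from $\mathbb H^n$ to subsets of $[n]$. For $q=\lceil2^{17}(M+2)/(nd)\rceil\le2^{19}M/(nd)$, there are decoys $h_{ij}\in\mathbb H$, targets $g_{ij}\in\mathbb H$, and vectors $w_{ij}\in\mathbb R^D$, indexed by $[q]\times[n]$, with the following properties.*

*(a) Each $w_{ij}$ has inner product one with $g_{ij}$ and zero with all other targets and all decoys. Moreover, $\|\sum b_{ij}w_{ij}\|\le2(\sum b_{ij}^2)^{1/2}$ for all real $b_{ij}$.*

*(b) For every $f\in\mathcal F$, there are $i\in[q]$ and $v\in\mathbb H^n$ such that*

$$v_j=h_{ij}\ \text{ for all }j\in f(v),\qquad \sum_{j\notin f(v)}\|v_j-g_{ij}\|\le\frac n8.$$

Thus every policy has a context on which it displays only decoys, while the responses it skips are close to targets on average. The same decoys and targets work for the entire family, so changing policies does not help.

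### 4.1 Deterministic Policies with Multi-Comparison Feedback

**Theorem 2 (Regret lower bound).** *Let $l\ge1$, $ld\le M\le cd^2$, and $0<\Delta\le4T/l$, and let $K$ be arbitrary. For every $M$-bit learner, there are $\theta^\star\in\Theta$ and an environment, always satisfying $\Delta_l\le\Delta$, such that*

$$\mathbb E\,\mathrm{Regret}_T\ge c\sqrt{\frac{ld}{M}}\,\sqrt{\min\{N,l\}\,T\,\Delta}.$$

*If $2K\le\min\{N-1,l\}$, this holds even when each round is charged only for its best displayed response.*

**Corollary 1 (Minimax regret).** *Consider Plackett–Luce feedback with $K\ge2$, and let $b=C\log(dT)$ for a sufficiently large $C$.*

*(i) If $bl\le cd$ and $l\le\Delta\le4T/l$, the minimax expected regret of $bld$-bit learners on streams with $\Delta_l\le\Delta$ is $\widetilde\Theta(\sqrt{\min\{N,l\}T\Delta})$.*

*(ii) If $bd\le M\le cd^2$ and $T\ge(M/d)^2$, the minimax expected regret of $M$-bit learners on unrestricted streams is*

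$$\widetilde\Theta\Big(T\min\big\{1,\sqrt{Nd/M}\big\}\Big).$$

**Remark 2.** Taking $l=\lfloor M/d\rfloor$ and $\Delta=4T/l$ gives regret $\Omega(T)$, with a universal constant, whenever $N\ge M/d$. In contrast, Theorem 1 with $l=d+1$ has $\Delta_l=0$ and gives $\widetilde O(d\sqrt T)$. The transition from linear to square-root regret therefore occurs within a logarithmic factor of $d^2$ bits. Longer rankings do not move it.

### 4.2 Randomized Sketches and Randomized Policies

In this subsection, $N=K=2$ and $d\le M\le cd^2$.

Call a learner *optimistic* if it forms a set $\mathcal C_t\subseteq\Theta$ before seeing $x_t$, and displays a response alone only when that response is optimal for every $\theta\in\mathcal C_t$. GeoSRM's deployment rule has this property.

**Theorem 3 (Confidence sets).** *Suppose a possibly randomized optimistic learner takes its sets from a fixed family of at most $2^M$ sets. Suppose also that $\Pr(\theta^\star\notin\mathcal C_t)\le cd/M$ for every $t$ and every instance. Then some instance with i.i.d. contexts has $\mathbb E\,\mathrm{Regret}_T\ge cTd/M$.*

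A *randomized policy* maps each context to a distribution over displayed sets. The environment knows this map, but the draw occurs after the context is chosen.

**Theorem 4 (No logarithmic regret).** *Let $T\ge M/d$. Suppose a learner deploys policies from a fixed family of at most $2^M$ randomized policies. Then there is an instance on which the two rewards always differ by at least $1/12$, and*

$$\mathbb E\,\mathrm{Regret}_T\ge c\sqrt{Td/M}.$$

**Remark 3.** Unsketched optimism has regret $\widetilde O(d^2)$ on these instances. Its squared instantaneous regrets sum to $\widetilde O(d^2)$ by the usual elliptical-potential argument (Abbasi-Yadkori et al., 2011; Li et al., 2025), and each nonzero instantaneous regret is at least $1/24$.

## 5 Conclusion

For deterministic deployment, the spectral error in sketched online RLHF is unavoidable. Its correct exponent is one half, and FD attains the minimax rate when used to track exploration deficits.

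The characterization has limits. It is a worst-case statement over the class defined by (1), and we do not claim tightness for $\Delta_l<l$. Randomized policies can achieve sublinear regret with linear memory (Foster & Rakhlin, 2020), and we do not determine their minimax rate. Our environments need not be computationally efficient, and the lower-bound constants are meaningful only asymptotically.

## A More Related Works

**Memory Lower Bounds.** Ghashami et al. (2016) prove that FD is space-optimal for covariance approximation. This does not bound regret, because a learner need not approximate covariance. Memory lower bounds are also known for streaming linear prediction (Dagan et al., 2019), optimization (Marsden et al., 2022; Blanchard, 2024), experts (Woodruff et al., 2023; Peng & Rubinstein, 2023), and batched multi-armed bandits (Huang et al., 2026). Those results restrict what the learner remembers, whereas ours restrict only what it deploys. Janz et al. (2026) prove linear regret for one particular algorithm, ensemble sampling with at most $d/2$ members.

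The counting in Lemma 2 is a geometric relative of the approximate-membership bound of Carter et al. (1978). Hiding the answer orthogonally to random vectors is an idea used by Dagan et al. and Marsden et al. The environment in Theorem 4 is related to the white-box adversary of Ajtai et al. (2022).

**Deterministic Exploration.** Chase & Mehalel (2024) obtain deterministic apple-tasting algorithms by exponentially weighting neglected experts. Rule (4) is a matrix analogue of that idea. Its potential is the pessimistic estimator of Wigderson & Xiao (2008). Our addition is to maintain this potential through two FD sketches and use it to cover a regret-aware design.

## B Omitted Proofs for Section 3

Rounds are numbered within an epoch. Standard tools are stated in Appendix D.

### B.1 Proof of Lemma 1

Lemma 4(i) gives

$$F_{t+1}\preceq F_t+\Sigma_t,\qquad G_{t+1}+R^G_{t+1}I\succeq G_t+R^G_tI+u_tu_t^\top.$$

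Hence $Q_{t+1}\preceq Q_t+X_t$, where $X_t=\Sigma_t/4-u_tu_t^\top$.

Since $\|\Sigma_t\|\le1/4$ and $\|u_t\|^2\le1/4$, we have $\|X_t\|\le1$ and

$$X_t^2\preceq\tfrac18\Sigma_t^2+2\|u_t\|^2u_tu_t^\top\preceq\tfrac1{32}\Sigma_t+\tfrac12u_tu_t^\top.$$

Therefore $e^{X_t}\preceq I+X_t+X_t^2\preceq I+\frac12(\Sigma_t-u_tu_t^\top)$. By Lemma 5,

$$2\operatorname{Tr}W_{t+1}-2\operatorname{Tr}W_t\le\operatorname{Tr}(W_t\Sigma_t)-u_t^\top W_tu_t.$$

The maximum in (4) is at least the $p_t$-average, and rounding changes each score by at most $1/4$. Using (3), the right side is thus at most

$$\alpha\sum_ap_{t,a}\gamma_{t,a}-\alpha\gamma_t+\tfrac12\le m_t-\alpha\gamma_t+\tfrac12.$$

Summing and using $\operatorname{Tr}W_1=1$ and the budget test, we obtain

$$2\operatorname{Tr}W_{\tau+1}+\alpha\sum_{t\le\tau}\gamma_t\le2+3N_lT+T/2\le6N_lT.$$

In particular, the largest eigenvalue of $Q_{\tau+1}$ is at most

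$$\log(3N_lT(d+1))\le3\log(2Td)\le3\lambda.$$

As $R^G_{\tau+1}\le\lambda$, it follows that $F_{\tau+1}\preceq4G_{\tau+1}+16\lambda I$. Finally, Lemma 4(i) and the budget test give $\sum_{t\le\tau}\Sigma_t\preceq F_{\tau+1}+\lambda I$ and $G_{\tau+1}\preceq\sum_{t\le\tau}u_tu_t^\top$. These three inequalities prove the second claim. ∎

### B.2 Estimation Error

**Lemma 3.** *With probability at least $1-\delta$, in every epoch and for every round $\tau$ after which the budget test passes,*

$$\mathcal E_\tau:=\sum_{t\le\tau}(u_t^\top\vartheta)^2\le C\lambda.$$

*Proof.* Put $e_t=\hat\theta_t-\theta^\star$, $\epsilon_t=z_t^\top e_t$, and $\xi_t=y_t-\mu(z_t^\top\theta^\star)$. Since $\dot\mu\ge1/10$ on $[-2,2]$,

$$(\mu(z_t^\top\hat\theta_t)-y_t)\epsilon_t\ge\epsilon_t^2/10-\xi_t\epsilon_t.$$

The projection in (5) does not increase the $\widetilde H_t$-distance to $\theta^\star$, and $H_{t+1}\preceq\widetilde H_t$. Expanding the square yields

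$$\|e_{t+1}\|_{H_{t+1}}^2\le\|e_t\|_{H_t}^2-3\epsilon_t^2+40\xi_t\epsilon_t+400\|z_t\|^2_{\widetilde H_t^{-1}}. \tag{6}$$

By Hoeffding's lemma, $\exp\sum_{t\le\tau}(0.4\,\xi_t\epsilon_t-0.02\,\epsilon_t^2)$ is a supermartingale, conditionally on the start of the epoch. Apply Ville's inequality and a union bound over at most $T$ epochs. With probability at least $1-\delta$, for all epochs and all $\tau$,

$$40\sum_{t\le\tau}\xi_t\epsilon_t\le2\sum_{t\le\tau}\epsilon_t^2+100\log(T/\delta).$$

Next, $\|z_t\|^2_{\widetilde H_t^{-1}}=1-\det H_t/\det\widetilde H_t\le\log(\det\widetilde H_t/\det H_t)$. If $\rho_t$ is the shrinkage in the update of $V_t$, Lemma 4(iii) gives

$$\log\frac{\det\widetilde H_t}{\det H_{t+1}}\le\frac{\operatorname{Tr}(\widetilde H_t-H_{t+1})}{\lambda}\le\frac{l\rho_t}\lambda.$$

The matrix $V_{\tau+1}$ has rank less than $l$ and norm at most $4T$, and the test gives $\sum_{t\le\tau}\rho_t\le\lambda$. Telescoping therefore shows

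$$\sum_{t\le\tau}\|z_t\|^2_{\widetilde H_t^{-1}}\le l\log(1+4T/\lambda)+l.$$

Now sum (6), using $\|e_1\|_{H_1}^2\le\lambda$ and $\lambda\ge\lambda_0$:

$$\sum_{t\le\tau}\epsilon_t^2\le\lambda+100\log(T/\delta)+400l\big(1+\log(1+4T/\lambda)\big)=O(\lambda).$$

By (2), $|u_t^\top\vartheta|\le|\epsilon_t|+2/T$, which finishes the proof. ∎

### B.3 Proof of Theorem 1

**One epoch.** Work on the event of Lemma 3, and let $a^\star$ be optimal in round $t$. The regret of this round is

$$z_{t,a^\star}^\top\theta^\star-\tfrac12z_t^\top\theta^\star=(u_{t,a^\star}^\top\vartheta-\gamma_{t,a^\star})+\tfrac12(\gamma_t-u_t^\top\vartheta).$$

Cauchy–Schwarz, AM–GM, and (3) give

$$u_{t,a^\star}^\top\vartheta\le\frac1\alpha\|u_{t,a^\star}\|^2_{(\Sigma_t+\nu I)^{-1}}+\frac\alpha4\|\vartheta\|^2_{\Sigma_t+\nu I}\le\frac{m_t}\alpha+\gamma_{t,a^\star}+\frac\alpha4(\vartheta^\top\Sigma_t\vartheta+72\nu).$$

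Also $|u_t^\top\vartheta|\le1/\alpha+\alpha(u_t^\top\vartheta)^2/4$. Sum up to the last round $\tau$ after which the test passes. Lemma 1 bounds the total by

$$\frac{3N_lT+3N_lT+T/2}{\alpha}+\frac\alpha4\big(4\mathcal E_\tau+72\cdot18\lambda\big)+\frac\alpha8\mathcal E_\tau=O\big(\sqrt{N_lT\lambda}\big).$$

The epoch has at most one further round, which costs at most $2$.

**The final budget.** Fix the realized contexts. Let $k,P$ attain (1), and let $\sigma_t^2$ be its $t$-th summand. Then $\sum_t\sigma_t^2\le(l-k)\Delta_l$ in every epoch. The projection $P'=P\oplus1$ has rank $k+1$ and satisfies $\|(I-P')u_{t,a}\|^2\le\sigma_t^2$. By Lemma 4(ii), all three shrinkage totals are at most $\Delta_l$.

If $N\le l$, then $\sum_tm_t\le N_lT$. If $N>l$, the eigenvalues of $\Sigma_t$ beyond its largest $k+1$ sum to at most $\sigma_t^2$, so $m_t\le k+2+\sigma_t^2/\nu$. For $\lambda\ge\Delta_l$, this gives

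$$\sum_tm_t\le(k+2)T+(l-k)T\le3N_lT.$$

Thus the test cannot fail when $\lambda\ge\Delta_l$, and every budget is at most $\max\{\lambda_0,2\Delta_l\}$. Summing the geometric series of epoch bounds proves the regret claim.

**Policy size.** We can write $W_t=c_0I+\sum_{i\le2l}c_if_if_i^\top$ with unit vectors $f_i$. By Lemma 1, all coefficients have magnitude at most $3N_lT$. Rounding the coefficients and coordinates to $O(\log(dT))$ bits therefore gives $\|\bar W_t-W_t\|\le1$. Round the coordinates of $\hat\theta_t$ toward zero to multiples of $1/(dT)$. These numbers and the epoch index determine the policy. ∎

## C Omitted Proofs for Section 4

We identify $\mathbb R^d$ with $\mathbb Re_0\oplus\mathbb R^D$, where $e_0$ is a unit vector.

### C.1 Proof of Lemma 2

Draw all decoys and targets independently and uniformly from $\mathbb H$. The hypothesis implies $d\ge1/c$, so we may assume $d\ge2^{18}$.

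**Property (a).** Let $A$ have these $2qn\le2^{20}M/d$ vectors as columns. For sufficiently small $c$, Lemma 7 shows that its smallest singular value is at least $1/2$ with probability at least $3/4$. On this event, $A(A^\top A)^{-1}$ has norm at most $2$, and its columns are biorthogonal to those of $A$. Take $w_{ij}$ to be the column corresponding to $g_{ij}$.

**Property (b).** Fix $f$. For $S\subseteq[n]$ and $y\in\mathbb H^S$, define

$$E_{S,y}=\{v'\in\mathbb H^{S^c}:f(y,v')=S\}.$$

Let $Z_{S,y}\subseteq\mathbb H^{S^c}$ consist of the points differing from every point of $E_{S,y}$ in more than $nD/256$ signs. Write $h_i=(h_{ij})_j$ and $g_i=(g_{ij})_j$. Say that $i$ *fails* if $(g_i)_{S^c}\in Z_{S,y}$ for $S=f(h_i)$ and $y=(h_i)_S$.

For each fixed $S$, the variables $(h_i)_S$, $(h_i)_{S^c}$, and $(g_i)_{S^c}$ are independent and uniform. Lemma 6 therefore gives

$$\Pr(i\text{ fails})=\sum_{S\subseteq[n]}\mathbb E_y\big[\Pr(E_{S,y})\Pr(Z_{S,y})\big]\le2^ne^{-nD/2^{16}}\le2^{-nd/2^{17}}.$$

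The term $S=[n]$ is zero, because one of its two sets is empty.

Failures are independent across $i$. By a union bound, the probability that all indices fail for some $f\in\mathcal F$ is at most $2^M2^{-qnd/2^{17}}\le1/4$.

If $i$ does not fail, choose $v'\in E_{S,y}$ within $nD/256$ signs of $(g_i)_{S^c}$, and put $v=(y,v')$. Then $f(v)=S$, the entries indexed by $S$ are the required decoys, and

$$\sum_{j\notin S}\|v_j-g_{ij}\|^2\le\frac4D\cdot\frac{nD}{256}=\frac n{64}.$$

Cauchy–Schwarz gives (b). Both properties hold together with probability at least $1/2$. ∎

### C.2 Proofs of Theorem 2 and Corollary 1

**The environment.** Let $n=\min\{N-1,l\}$, let $q$ be as in Lemma 2, and set

$$\sigma=\tfrac12\sqrt{l\Delta/T}\le1,\qquad\beta=\frac1{16\sqrt q}.$$

For $v\in\mathbb H^n$, define a context $x(v)$ as follows. Response $j\le n$ has feature $\sigma v_j$. Response $N$, the *baseline*, has feature $\sigma\beta e_0$. All other responses have feature zero. Taking $k=0$ in (1) shows that any sequence of these contexts has $\Delta_l\le4\sigma^2T/l=\Delta$.

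Apply Lemma 2 to the maps $f_\pi(v)=\pi(x(v))\cap[n]$, $\pi\in\Pi$. For each $\pi$, fix a pair $(i,v)$ from part (b). Whenever $\pi$ is deployed, the environment presents $x(v)$.

**The reward.** Independently draw $J$ uniformly from $[n]$ and uniform signs $s_1,\dots,s_q$. Set

$$w=\frac1{\sqrt q}\sum_{i'=1}^qs_{i'}w_{i'J},\qquad\theta^\star=\frac{e_0+w}3.$$

Part (a) gives $\|w\|\le2$, so $\theta^\star\in\Theta$. The baseline has reward $\sigma\beta/3$, and every other displayed response has reward exactly zero. By induction on $t$, the whole interaction is independent of $(J,s)$. We may therefore condition on the deployed policy and average over $(J,s)$.

**Case 1: $|f_\pi(v)|\le n/2$.** Parts (a) and (b) give

$$\sum_{j\notin f_\pi(v)}\langle v_j,w_{ij}\rangle\ge\frac n2-2\cdot\frac n8=\frac n4.$$

Use the symmetry of the signs, followed by Jensen's inequality over all signs except $s_i$:

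$$\mathbb E\langle v_J,w\rangle_+=\tfrac12\mathbb E|\langle v_J,w\rangle|\ge\frac1{2n\sqrt q}\sum_{j=1}^n|\langle v_j,w_{ij}\rangle|\ge2\beta.$$

The optimal reward is at least $\sigma\langle v_J,w\rangle_+/3$, while every displayed reward is at most $\sigma\beta/3$. Even the best displayed response has expected regret at least $\sigma\beta/3$.

**Case 2: $|f_\pi(v)|>n/2$.** Some response other than the baseline is displayed, so at least half of the displayed responses have reward zero. The regret is at least $\sigma\beta/6$.

Each round thus costs at least $\sigma\beta/6$ in expectation. For some value of $\theta^\star$,

$$\mathbb E\,\mathrm{Regret}_T\ge\frac{\sigma T}{96\sqrt q}\ge\frac1{192}\sqrt{\frac{nd\cdot lT\Delta}{2^{19}M}}.$$

Since $n\ge\min\{N,l\}/2$, this is the stated bound. If $2K\le n$, only Case 1 occurs, which proves the last assertion of Theorem 2.

For Corollary 1(i), combine this bound with Theorem 1 at $\delta=1/T$. For (ii), use Theorem 2 with $l=\lfloor M/d\rfloor$ and $\Delta=4T/l$. For the upper bound, use Theorem 1 with $l=\lfloor M/(bd)\rfloor$, noting that $l+\Delta_l\le5T/l$. ∎

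### C.3 Proofs of Theorems 3 and 4

Both proofs use Lemma 2 with $n=1$, so $q\le2^{19}M/d$, and we omit the index $j$. The context $x(v)$ offers a baseline with feature $e_0/2$ and an alternative with feature $v\in\mathbb H$. Let $\theta_i=(e_0+w_i)/3$. The baseline has reward $1/6$ under every $\theta_i$. Part (a) gives two facts.

- If $v$ is a decoy, the alternative has reward zero under every $\theta_i$. Displaying it costs at least $1/12$.
- If $\|v-g_i\|\le1/8$, the alternative has reward at least $1/4$ under $\theta_i$, and at most $1/12$ under each other $\theta_{i'}$.

*Proof of Theorem 3.* For each set $\mathcal C$ in the family, put $f_{\mathcal C}(v)=\emptyset$ if the baseline is optimal at $x(v)$ for all $\theta\in\mathcal C$. Otherwise put $f_{\mathcal C}(v)=\{1\}$. By Lemma 2(b), either $f_{\mathcal C}(h_i)=\{1\}$ for some $i$, or $f_{\mathcal C}(v)=\emptyset$ for some $v$ within $1/8$ of a target $g_i$. In the second case, $\theta_i\notin\mathcal C$.

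Draw contexts i.i.d. uniformly from $x(h_1),\dots,x(h_q)$. The interaction has the same law under every $\theta_i$. The probability that $\mathcal C_t$ omits some $\theta_i$ is therefore at most $q\cdot cd/M\le1/2$.

On the complementary event, the learner must display the alternative on at least one of the $q$ contexts. Its expected regret in each round is at least $1/(24q)$. ∎

*Proof of Theorem 4.* Put $\kappa=M/d$ and $\varepsilon=1/(2\sqrt{\kappa T})$. Let $f_\pi(v)=\{1\}$ if $\pi$ displays the alternative at $x(v)$ with probability greater than $\varepsilon$. Otherwise let $f_\pi(v)=\emptyset$. The environment presents the context that Lemma 2(b) supplies for the deployed policy. Call the round a *decoy round* if $f_\pi(v)=\{1\}$, and a *target round* otherwise.

Draw $\theta^\star=\theta_I$ with $I$ uniform on $[q]$. By the two facts above, the reward gap is always at least $1/12$.

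Let $\tau$ be the first target round in which the alternative is displayed, with $\tau=\infty$ if there is none. Let $A$ and $B$ be the expected numbers of decoy and target rounds among $t\le\min\{\tau,T\}$. Then $\Pr(\tau\le T)\le\varepsilon B$, so

$$A+B\ge T(1-\varepsilon B). \tag{7}$$

Before the feedback of round $\tau$, the interaction is independent of $I$. A counted target round therefore has index $I$ with probability $1/q$, and it displays only the baseline with probability at least $1/2$. Hence

$$\mathbb E\,\mathrm{Regret}_T\ge\frac1{12}\Big(\varepsilon A+\frac B{2q}\Big).$$

By (7), either $A\ge T/2$ or $B\ge T/(2+2\varepsilon T)$. In the first case, $\varepsilon A\ge\frac14\sqrt{T/\kappa}$. In the second, $T\ge\kappa$ gives $B\ge\frac13\sqrt{\kappa T}$. Since $q\le2^{19}\kappa$, both cases give regret at least $c\sqrt{T/\kappa}$ for some value of $I$. ∎

## D Omitted Technical Lemmas

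**Lemma 4 (FD; cf. Ghashami et al., 2016).** *Let $A_1=0$ and $A_{t+1}=\mathsf{FD}_s(A_t+Y_t)$, with $Y_t\succeq0$ and shrinkages $\rho_t$. Put $E_t=A_t+Y_t-A_{t+1}$. Then:*

*(i) $0\preceq E_t\preceq\rho_tI$.*

*(ii) For every orthogonal projection $P$ of rank $k<s$, $(s-k)\sum_t\rho_t\le\sum_t\operatorname{Tr}((I-P)Y_t)$.*

*(iii) If $Y_t$ has rank at most one, then $\operatorname{Tr}E_t\le s\rho_t$.*

*Proof.* The eigenvalues of $E_t$ are those of $A_t+Y_t$, truncated at $\rho_t$. This proves (i). It also proves (iii), since $A_t+Y_t$ then has rank at most $s$. Moreover, $\operatorname{Tr}E_t\ge s\rho_t$ and $\operatorname{Tr}(PE_t)\le k\rho_t$. Subtract, sum, and use $\sum_tE_t\preceq\sum_tY_t$ to obtain (ii). ∎

**Lemma 5 (Golden–Thompson and trace monotonicity).** *For symmetric matrices with $A\preceq Q+X$, we have $\operatorname{Tr}e^A\le\operatorname{Tr}e^{Q+X}\le\operatorname{Tr}(e^Qe^X)$.*

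**Lemma 6 (Concentration on the cube).** *If $E,Z\subseteq\{\pm1\}^L$ have Hamming distance at least $s$, their uniform measures satisfy $\Pr(E)\Pr(Z)\le e^{-s^2/L}$.*

*Proof.* Assume both sets are nonempty, and let $m$ be the mean Hamming distance to $E$. McDiarmid's inequality gives $\Pr(E)\le e^{-2m^2/L}$ and $\Pr(Z)\le e^{-2(s-m)_+^2/L}$. Finally, $2m^2+2(s-m)_+^2\ge s^2$. ∎

**Lemma 7 (Consequence of Vershynin, 2018, Theorem 4.6.1).** *There is a universal $c_1>0$ such that, for $1\le k\le c_1D$, a $D\times k$ matrix with independent uniform entries in $\{\pm D^{-1/2}\}$ has smallest singular value at least $1/2$ with probability at least $3/4$.*
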